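# On semidefinite refutation of random $(2+p)$-SAT with long clauses

Claude

*Autonomous unpublished manuscript*

De Klerk and van Maaren observed experimentally that the semidefinite 'gap relaxation' refutes many random $(2+p)$-SAT formulae whose 2-clauses alone are satisfiable. We study this effect for random formulae with $n$ variables, about $cn$ clauses of length two and $\Delta n$ clauses of any fixed length $k$. If $c\geqslant 1-k^{-C\log k}$, with $C$ an absolute constant, then a large constant $\Delta$ suffices for refutation in polynomial time. Without the 2-clauses, the known algorithms need about $n^{k/2}$ clauses. For all $k$ above an absolute constant, however, the canonical semidefinite relaxation is feasible for every $c<1$ and every constant $\Delta$. It is therefore not an optimal refutation method for these random formulae. For $c$ sufficiently close to 1 and large $\Delta$, even the weaker gap relaxation succeeds once the resolvents of the 2-clauses are added. Finally, for fixed $c<1$ and large $k$, polynomially many levels of the Lasserre hierarchy fail. All results hold with probability tending to one.

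**Keywords:** satisfiability, semidefinite programming, random formulae, refutation, branching processes

## 1. Introduction

De Klerk and van Maaren [10] tested the gap relaxation of [11] on random mixtures of 2-clauses and 3-clauses. The relaxation is exact for 2-SAT, and is always feasible if only 3-clauses are present. On mixtures it detected unsatisfiability considerably more often than the 2-clauses alone would explain. Their experiments reached 200 variables and left the behaviour of large formulae open. They lead to two questions. Can a satisfiable set of random 2-clauses make long random clauses easy to refute? If so, does a semidefinite relaxation of the individual clauses capture the whole effect?

Let $\Phi=\Phi(n,c,k,\Delta)$ be the following formula on $n$ variables. Each 2-clause on distinct variables is present independently with probability $c/2n$. These clauses form $\Phi_2$. In addition there are $\lfloor\Delta n\rfloor$ independent $k$-clauses, each a uniform ordered tuple of literals on distinct variables. The parameters $c$, $k\geqslant3$ and $\Delta$ are fixed, and 'whp' means with probability tending to one as $n\to\infty$. A fraction $p$ of long clauses at clause/variable ratio $\alpha$ corresponds to $c=(1-p)\alpha$ and $\Delta=p\alpha$.

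The formula $\Phi_2$ is whp satisfiable for $c<1$ and unsatisfiable for $c>1$ [8,14]. For $k=3$, $c<1$ and $\Delta\leqslant2/3$, all of $\Phi$ is whp satisfiable [2]. We are interested in $c<1$ and large $\Delta$, where $\Phi$ is unsatisfiable and earlier work suggests that this is hard to certify. Achlioptas et al. [1] proved that resolution needs exponential size for every $c<1$ and every $\Delta$. (Their result for $k=3$ extends to larger $k$ by shortening the clauses.) For the $k$-clauses alone, the known polynomial time algorithms need about $n^{k/2}$ clauses [3], and the Lasserre hierarchy cannot improve this exponent [19,21].

We prove that the following statements hold whp.

- For every $k$, if $1-k^{-C\log k}\leqslant c\leqslant1$ and $\Delta$ is a large enough constant, then a polynomial time algorithm refutes $\Phi$ (theorem 4.3).
- For every $k$, if $c<1$ is close enough to 1 and $\Delta$ is large enough, then the gap relaxation is infeasible after the resolvents of the 2-clauses are added (theorem 4.4).
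- For $k\geqslant k_0$, an absolute constant, the canonical relaxation of $\Phi$ is feasible for every $c<1$ and every $\Delta$ (theorem 5.4).
- For every $c<1$, every $k\geqslant k_1(c)$ and every $\Delta$, level $\lfloor n^{1/50}\rfloor$ of the Lasserre hierarchy is feasible (theorem 6.2).

The canonical relaxation imposes every quadratic inequality that is valid for a single clause, including those of [11,17,18]. Raghavendra [20] showed that it gives optimal worst-case approximations under the unique games conjecture. Barak et al. [6] proposed that it is also optimal on random instances, and Deshpande et al. [12] determined its refutation threshold for random regular NAE-3SAT. Our results show that such optimality fails when two clause lengths are mixed. For $k\geqslant k_0$ the canonical threshold is exactly $\alpha=1/(1-p)$ for every $p<1$, whereas polynomial time refutation starts strictly earlier when $p$ is near 1.

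The refutations rest on a property of random 2-SAT just below its threshold. There is a set of linearly many literals, computable in polynomial time, of which *every* satisfying assignment makes only a small fraction true (theorem 4.1).

Several tools come from earlier work. Certifying the pair statistics of random clauses is an idea of Feige [13], and refutation with biased marginals is studied in [7]. Grothendieck's inequality is used for sparse random graphs as in [16]. The vectors of section 5 are a weighted form of the Gaussian waves of [9,12]. Section 6 uses the parity lower bounds of [15,21], with linear codes as in [22].

### Outline

Section 2 defines the relaxations. In section 3 we find a layered system of implications in $\Phi_2$, and in section 4 we turn it into refutations. Feasible solutions of the canonical and Lasserre relaxations are constructed in sections 5 and 6.

## 2. The relaxations in vector form

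A *vector assignment* consists of a unit 'truth' vector $v_T$ and a vector $u_l$ for each literal $l$, with
$$u_l+u_{\neg l}=v_T,\qquad \langle u_l,u_{\neg l}\rangle=0.$$
Thus $\|u_l\|^2=\langle u_l,v_T\rangle\leqslant1$. In the notation of [10], $u_l=(v_T\pm v_i)/2$. Truth assignments correspond to $u_l\in\{0,v_T\}$.

**Definition 2.1.** The *gap relaxation* asks for a vector assignment with
$$\langle u_{\neg a},u_{\neg b}\rangle=0 \tag{1}$$
for each 2-clause $a\vee b$, and
$$\sum_{s\ne t}\langle u_{l_s},u_{l_t}\rangle+k\leqslant k\sum_s\|u_{l_s}\|^2 \tag{2}$$
for each $k$-clause $l_1\vee\dots\vee l_k$. The *canonical relaxation* asks for a vector assignment and, for each clause, a distribution on its satisfying assignments such that $\Pr(l\wedge l')=\langle u_l,u_{l'}\rangle$ for all literals $l,l'$ on its variables.

Inequality (2) relaxes $(N-1)(N-k)\leqslant0$, where $N$ counts the true literals. This is the constraint of [10, definition 2.1]. Canonical feasibility implies gap feasibility.

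Level $d$ of the *Lasserre hierarchy* asks for a linear functional $L$ on the real functions of degree at most $2d$ on the Boolean cube. It must satisfy $L(1)=1$ and $L(f^2)\geqslant0$ for $\deg f\leqslant d$. It must also satisfy $L(fg)=0$ whenever $g$ is the indicator of violating a constraint and $\deg f+\deg g\leqslant2d$.

A 2-clause $a\vee b$ gives two *arcs*, $\neg a\to b$ and $\neg b\to a$. We write $a\Rightarrow b$ if there is a directed path from $a$ to $b$, possibly empty, and put $\mathrm{Out}(a)=\{b:a\Rightarrow b\}$. The *closure* $\Phi^*$ is obtained by adding the clause $\neg a\vee b$ whenever $a\Rightarrow b$ and the two variables differ. It is equivalent to $\Phi$ and computable in polynomial time.

### Mixing families

A family $E$ of pairs from $S\times S'$, with repetitions allowed, is *$\eta$-mixing* if
$$\Bigl|\frac1{|E|}\sum_{(x,y)\in E}\langle v_x,v'_y\rangle-\frac1{|S||S'|}\sum_{x\in S,\,y\in S'}\langle v_x,v'_y\rangle\Bigr|\leqslant\eta \tag{3}$$
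for all vectors $v_x,v'_y$ of norm at most one.

By Grothendieck's inequality, the maximum of the left side is at most $1.8$ times its maximum over scalars $\pm1$. The vector maximum is the value of a semidefinite program, and can be computed to any fixed additive accuracy in polynomial time [4]. Hence, if the scalar maximum is at most $\eta/2$, then $E$ is $\eta$-mixing and this can be certified in polynomial time.

## 3. Towers of implications in random 2-SAT

**Definition 3.1.** A *tower* with errors $\eta_1,\dots,\eta_{J-1}\in(0,1)$ consists of sets of literals $S_1,\dots,S_J$ with the following properties.

1. The set $S_1$ is closed under negation.
2. For $j<J$, the set $S_j$ is split into equal halves $S_j'$ and $S_j''$. Each $z\in S_{j+1}$ has *parents* $z'\in S_j'$ and $z''\in S_j''$, on variables other than its own, with $z\Rightarrow z'$ and $z\Rightarrow z''$.
3. The family of pairs $(z',z'')$, $z\in S_{j+1}$, is $\eta_j$-mixing.

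Mixing requires $S_{j+1}$ to be much larger than $S_j$. This is possible near the threshold because about $n/M^3$ literals can each be implied by $M^2$ others. These sets have total size $n/M$, so about $n/M^2$ arcs run between them. We shall repeat this gain inside nested subtrees.

Let $J\geqslant2$, $D_0=1$ and $D_j=\lceil64/\eta_j^2\rceil$ for $1\leqslant j<J$. Let $K$ and $X_1$ be large absolute integer constants, chosen in that order. For $1\leqslant j<J$ put
$$R_j=KD_jX_j,\qquad X_{j+1}=X_jR_j^3,\qquad M_j=R_jM_{j+1},$$
where $M_J=1$. Finally let $M_0=KM_1$ and $\varepsilon=1/M_0$. Since $\log X_{j+1}=4\log X_j+3\log(KD_j)$, we have
$$\log(1/\varepsilon)=O\Bigl(4^J\sum_{j<J}4^{-j}\log(2/\eta_j)\Bigr). \tag{4}$$
In this section $1-\varepsilon\leqslant c\leqslant1$, $n$ is large, and the implied constants are absolute.

### 3.1. Searches and good words

We explore $\Phi_2$ against the direction of its arcs, marking variables as *seen*. A *search of length $s$* starts with one literal on a stack, and marks its variable. It repeats the following step $s$ times, or until the stack is empty.

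> Pop the top literal $b$. Query all clauses $\neg a\vee b$ with $a$ a literal on one of the first $\lfloor(1-2\varepsilon)n/c\rfloor$ unseen variables. For each variable that yields a clause, push one such $a$ and mark the variable as seen.

There are enough unseen variables as long as at most $\varepsilon n$ have been seen. For the analysis we allow an unlimited reserve of dummy variables with independent clauses. Whp it will not be used.

No literal will be popped twice, so no clause is queried twice. The numbers $\xi_1,\xi_2,\dots$ of literals pushed at successive steps are therefore independent with a common binomial law. Its mean is below one, and it tends to the Poisson law of mean $\mu=1-2\varepsilon$.

A word $\xi_1\dots\xi_s$ *survives* if $\xi_1+\dots+\xi_t\geqslant t$ for all $t\leqslant s$. Let $\sigma(s)$ be the probability of this. For some absolute $a_0>0$,
$$a_0s^{-1/2}\leqslant\sigma(s)=O(s^{-1/2})\qquad(1\leqslant s\leqslant\varepsilon^{-2}). \tag{5}$$
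Indeed, $\sigma(s)$ tends to the probability that a Poisson$(\mu)$ branching process has more than $s$ members. It has exactly $t$ members with probability $e^{-\mu t}(\mu t)^{t-1}/t!$. By Stirling's formula this is $O(t^{-3/2})$ for all $t$, and $\Omega(t^{-3/2})$ for $t\leqslant2\varepsilon^{-2}$.

A word of *level $j$* has length $M_j^2$. A word of level $J$ is *good* if it survives. For $j<J$, skip the first letter and mark off $D_j$ consecutive *blocks* of length $\lfloor(M_j^2-1)/D_j\rfloor$. The word is good if it survives and each block contains at least
$$t_j=\Bigl\lfloor\frac{a_0M_j^2}{8D_jM_{j+1}}\Bigr\rfloor$$
good subwords of level $j+1$. Subwords consist of consecutive letters and may overlap.

**Lemma 3.2.** A random word of level $j$ is good with probability $\pi_j\geqslant\sigma(M_j^2)/2$.

*Proof.* We use downward induction on $j$. Let $Y$ count the good subwords in one block. There are at least $M_j^2/2D_j$ starting positions, so
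$$\mathbb EY\geqslant \frac{a_0M_j^2}{4D_jM_{j+1}}\geqslant2t_j.$$
Disjoint subwords are independent. Two subwords whose starting positions differ by $d<M_{j+1}^2$ are both good with probability at most $\sigma(d)\pi_{j+1}$, because the first $d$ letters must survive. By (5), $\operatorname{Var}Y=O(M_{j+1})\,\mathbb EY$. Since $M_j\geqslant KD_jM_{j+1}$, Chebyshev's inequality gives
$$\Pr(Y<t_j)=O(D_jM_{j+1}^2/M_j^2)\leqslant 1/(2D_j).$$
So all blocks qualify with probability at least $1/2$. This event and survival are both increasing in the letters, and are therefore positively correlated by Harris's inequality. ∎

A *window* of level $j$ is a sequence of consecutively popped literals whose word is good of level $j$. Its first literal is its *head*. By survival and the order in which the stack is processed, every literal of a window implies the head. The set $S_j$ will consist of the heads of $(\nu_j+o(1))n$ disjoint windows of level $j$, where
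$$\nu_jM_j^3\geqslant1/X_j. \tag{6}$$

### 3.2. The first level

An *attempt* begins with a search of length $M_0^2$ from a literal on an unseen variable. If the word is not good, the attempt fails. Otherwise it contains at least $t_0\geqslant M_1$ windows of level 1. Let $y_1,\dots,y_{M_1}$ be the first $M_1$ of their heads, in order.

Run searches of length $M_1^2$ from $\neg y_1,\neg y_2,\dots$, stopping as soon as one gives a good word. If this happens at $\neg y_i$, the attempt succeeds, and we keep the two windows with heads $y_i$ and $\neg y_i$.

An attempt succeeds with probability $\pi_0(1-(1-\pi_1)^{M_1})=\Omega(1/M_1)$. By (5), a search of length $s$ sees $O(\sqrt s)$ variables in expectation. The expected number seen in an attempt is thus
$$O(M_0)+\pi_0M_1\cdot O(M_1)=O(M_1).$$

Make $\lfloor a_1\varepsilon n/M_1\rfloor$ attempts, with $a_1$ a small absolute constant. They are independent and identically distributed. By Chebyshev's inequality, whp at most $\varepsilon n$ variables are seen, and the heads kept form a set $S_1$ with $\nu_1=\Omega(M_1^{-3})$. This gives (6) for a suitable $X_1$. The set $S_1$ is closed under negation.

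If $a$ lies in a kept window and is not its head, then $\neg a$ was never popped, because the $y_i$ were tried in order. If $b$ was popped after $a$, then the variable of $a$ had already been seen. Hence *the clause $\neg a\vee b$ has not been queried*. Given all the searches, these clauses are still present independently with probability $c/2n$. Distinct such pairs $(a,b)$ give distinct clauses.

### 3.3. The higher levels

Suppose that we have $2N$ windows of level $j$, where $1\leqslant j<J$. Order them by time, and call the first $N$ *early* and the others *late*. Their heads form $S_j'$ and $S_j''$.

For each of the $D_j$ blocks of each early window, perform the following trial.

1. Take the heads $a$ of the first $t_j$ windows of level $j+1$ in the block.
2. Run through the pairs $(a,i)$, $1\leqslant i\leqslant M_j^2$, in a fixed order. Stop at the first pair for which exactly one late window has an $i$th literal $b$ with $\neg a\vee b$ present.
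3. If such a pair exists, keep the window headed by $a$. The parents of $a$ are the head of its early window and the head of that late window.

The literal $a$ implies both parents, and the kept windows are disjoint. Different trials query different clauses. Subsequent levels stay inside the early windows, so they too query new clauses. The trials are therefore independent, with a common success probability $q$. By symmetry, the late parent in a successful trial is uniform.

One pair $(a,i)$ qualifies with probability $N(c/2n)(1-c/2n)^{N-1}\geqslant\nu_j/16$. By (6),
$$\frac{t_jM_j^2\nu_j}{16}\geqslant\frac{a_0R_j}{256D_jX_j}=\frac{a_0K}{256}\geqslant1.$$
Hence $q\geqslant1/2$. Whp we keep $(1+o(1))qD_jN$ windows, and we discard one if their number is odd. Thus $\nu_{j+1}\geqslant\nu_j$, which gives (6) for $j+1$.

It remains to check mixing. Fix signs $f:S_j'\to\{\pm1\}$ and $g:S_j''\to\{\pm1\}$, with averages $\bar f$ and $\bar g$. The sum of $f(z')g(z'')$ over the successful trials has mean $qD_jN\bar f\bar g$. By Hoeffding's inequality, it deviates from this by more than $N\sqrt{3D_j}$ with probability at most $2e^{-3N/2}$. There are $4^N$ choices of signs. So whp the scalar maximum in (3) is at most $4/\sqrt{D_j}\leqslant\eta_j/2$. We have proved the following.

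**Proposition 3.3.** Given $J\geqslant2$ and $\eta_1,\dots,\eta_{J-1}$, there are $\varepsilon>0$ satisfying (4) and $\nu>0$ with the following property. For $1-\varepsilon\leqslant c\leqslant1$, a deterministic polynomial time algorithm whp finds and certifies a tower in $\Phi_2$ with these errors and with all $|S_j|\geqslant\nu n$.

## 4. Detecting unsatisfiability

### 4.1. Literals that are mostly false

**Theorem 4.1.** There is an absolute constant $C'$ with the following property. Let $0<\delta<1/2$ and $1-\exp(-C'\log^2(1/\delta))\leqslant c\leqslant1$. Whp a polynomial time algorithm finds a set $S$ of $\Omega_\delta(n)$ literals, and certifies that every satisfying assignment of $\Phi_2$ makes at most $\delta|S|$ of them true.

*Proof.* Put $\zeta_j=\frac23(\frac34)^{2^{j-1}}$, so that $\zeta_1=\frac12$ and $\zeta_{j+1}=\frac32\zeta_j^2$. Take $\eta_j=\zeta_j^2/2$ and the least $J$ with $\zeta_J\leqslant\delta$. Then (4) gives $\log(1/\varepsilon)=O(4^J)=O(\log^2(1/\delta))$.

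Fix a satisfying assignment. Let $Z_j$, $Z_j'$ and $Z_j''$ be the fractions of true literals in $S_j$, $S_j'$ and $S_j''$. Then $Z_1=1/2$. A true literal has two true parents, so mixing gives
$$Z_{j+1}\leqslant Z_j'Z_j''+\eta_j\leqslant Z_j^2+\eta_j.$$
By induction $Z_j\leqslant\zeta_j$. Take $S=S_J$. ∎

### 4.2. The effect of the long clauses

For a vector assignment and a set $S$ of literals, let $P(S)$ be the average of $\|u_l\|^2$ over $S$, and let $\bar u(S)$ be the average of $u_l$.

**Lemma 4.2.** Let $S$ be determined by $\Phi_2$, with $|S|\geqslant\nu n$, and let $\Delta\geqslant\Delta_0(k,\nu)$. Whp one can certify in polynomial time that every vector assignment satisfying (2) has
$$(k-1)\|\bar u(S)\|^2+\tfrac34\leqslant kP(S). \tag{7}$$

*Proof.* Whp at least $\Delta(\nu/2)^kn/2$ of the $k$-clauses have all their literals in $S$. Given which clauses these are, they are independent. The literals in any two positions are uniform on $S\times S$, up to total variation distance $o(1)$.

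Put $\eta=1/(8k)$. Apply Hoeffding's inequality with a union bound over the at most $16^n$ choices of signs. For large $\Delta$, every two positions whp give a certifiably $\eta$-mixing family. Now average (2) over these clauses, writing $\|u_l\|^2=\langle u_l,v_T\rangle$. We obtain
$$k(k-1)(\|\bar u(S)\|^2-\eta)+k\leqslant k^2(P(S)+\eta),$$
which implies (7). ∎

For a truth assignment, (7) says that at least a fraction $3/(4k)$ of $S$ is true. This contradicts the certificate of theorem 4.1 with $\delta=1/(2k)$. The two certificates together give our main result.

**Theorem 4.3.** There is an absolute constant $C$ with the following property. Let $k\geqslant3$, $1-k^{-C\log k}\leqslant c\leqslant1$ and $\Delta\geqslant\Delta_1(k)$. There is a deterministic polynomial time algorithm that never declares a satisfiable formula unsatisfiable, and whp declares $\Phi(n,c,k,\Delta)$ unsatisfiable.

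### 4.3. The gap relaxation of the closure

In a narrower range of $c$, a single semidefinite feasibility problem suffices.

**Theorem 4.4.** For every $k\geqslant3$ there are $\varepsilon_k>0$ and $\Delta_2(k)$ such that, for $1-\varepsilon_k\leqslant c\leqslant1$ and $\Delta\geqslant\Delta_2(k)$, the gap relaxation of $\Phi^*$ is whp infeasible.

*Proof.* Take a tower with $J=8k+2$ and all errors equal to $\eta=1/(16k)$. Apply lemma 4.2 to each of its levels. Suppose that a feasible solution exists, and write $P_j=P(S_j)$ and $\bar u_j=\bar u(S_j)$. Then $P_1=1/2$.

For $z\in S_{j+1}$, the closure contains $\neg z\vee z'$ and $\neg z\vee z''$. By (1), $\langle u_z,u_{z'}+u_{z''}\rangle=2\|u_z\|^2$. The Cauchy–Schwarz inequality gives
$$\|u_z\|^2\leqslant\tfrac14\|u_{z'}+u_{z''}\|^2.$$
Average over $z$, using mixing and the inequality $\langle\bar u(S_j'),\bar u(S_j'')\rangle\leqslant\|\bar u_j\|^2$. This yields
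$$P_{j+1}\leqslant\tfrac12(P_j+\|\bar u_j\|^2)+\eta.$$
If $P_j\leqslant1/2$, then (7) gives $(k-1)(P_j-\|\bar u_j\|^2)\geqslant1/4$. Hence $P_{j+1}\leqslant P_j-1/(16k)$. It follows that $P_J<0$, which is impossible. ∎

## 5. Feasibility of the canonical relaxation

An arc $a\to b$ forces $\|u_b\|^2-\|u_a\|^2=\|u_b-u_a\|^2$. Without the resolvents, a vector can therefore turn through a fixed angle along a chain of $M$ arcs while its squared norm changes by only $O(1/M)$. We use this to keep the norms away from 0 and 1, uniformly in $c$, while making distant variables uncorrelated.

From now on $c<1$ is fixed, and implied constants may depend on the fixed parameters.

### 5.1. Local structure

Regard $\Phi_2$ as a multigraph whose vertices are variables and whose edges are clauses. Its local model is the *tree formula* $\mathcal T$, grown from a root variable. In $\mathcal T$, each literal of each variable occurs in an independent Poisson$(c)$ number of further clauses. The other literal of each such clause is a random literal on a new variable. To *inspect* a variable is to reveal all 2-clauses containing it.

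**Lemma 5.1.**

(a) With probability $1-O(1/n)$, all degrees in $\Phi_2$ and all sizes $|\mathrm{Out}(l)|$ are at most $\log^4n$.

(b) Suppose that a procedure starts at a given variable and adaptively inspects at most $n^{1/5}$ variables, each already revealed. Its runs on $\Phi_2$ and $\mathcal T$ can be coupled to reveal isomorphic formulae with probability $1-O(n^{-1/2})$.

*Proof.* (a) The degrees are binomial with bounded mean. An exploration along arcs that enters only new variables is dominated by a subcritical branching process. From one literal it reaches $O(\log n)$ others, except with probability $O(n^{-3})$.

Explore in this way from $l$. In a second and a third round, explore from the negations of the literals found in the preceding round. Altogether $O(\log^3n)$ variables are met. Call a clause between them *surplus* if the exploration did not use it, and assign it to the round in which its later variable was met.

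If a round has no surplus clause, then the literals explored by its end are closed under implication, and so contain $\mathrm{Out}(l)$. Three surplus clauses occur with probability at most $n^{-3+o(1)}$. A union bound over $l$ finishes the proof.

(b) By the degree bound, at most $n^{1/5+o(1)}$ variables are revealed. At each inspection, the probability of a new clause to a revealed variable is at most $n^{-4/5+o(1)}$. So is the total variation distance between the binomial and Poisson clause counts. Sum over the inspections. ∎

A path of clauses *turns* at an inner variable if its two clauses there contain the same literal. The turns cut the path into *runs*, each of which is a chain of implications. In $\mathcal T$, the expected number of paths from the root with successive run lengths $t_1,\dots,t_r$ is
$$2c^{t_1+\dots+t_r}. \tag{8}$$
When computing an expected sum over such paths, the parts hanging off the path variables may be treated as independent copies of $\mathcal T$. This is the usual size-biasing property of the Poisson law.

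### 5.2. Weights on the 2-clauses

The *height* $h(l)$ is the length of a longest directed walk from $l$, possibly infinite. Let $G$ be the height of a Poisson$(c)$ branching process. Kolmogorov's estimate for the critical process [5] gives $\Pr(G\geqslant t)=O(1/t)$, uniformly in $c\leqslant1$. Hence $\mathbb E(G+1)^{2/3}\leqslant\gamma$ for an absolute constant $\gamma$.

Put $A=3\gamma$, and define
$$f(h)=\frac{(h+1)^{2/3}}{A+(h+1)^{2/3}},\qquad f(\infty)=1.$$
The clause $a\vee b$ gets *weight* $f(h(a))f(h(b))$. The weight of a path is the product of its clause weights. Let $W(x,y)$ be the largest weight of a path between variables $x$ and $y$. In particular $W(x,x)=1$, and $W(x,y)=0$ if there is no path.

**Lemma 5.2.** For the root $x$ of $\mathcal T$, we have $\mathbb E\sum_yW(x,y)\leqslant3$.

*Proof.* On a path from the root, keep only the factor $f(h(b))$ of the farther literal $b$ of each clause. Read from the far end of a run, the heights of these literals are
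$$H_1=G_1,\qquad H_{i+1}=\max(H_i+1,G_{i+1}).$$
Here the $G_i$ are independent copies of $G$, contributed by the clauses off the path. Different runs are independent. Put $F_0=1$, $F_t=\prod_{i\leqslant t}f(H_i)$ and $\lambda=\sum_{t\geqslant1}\mathbb EF_t$. By (8), the expectation in the lemma is at most $1+2\sum_{r\geqslant1}\lambda^r$.

Let $Y_t=(H_t+1)^{2/3}$ and $m_t=\mathbb E(F_{t-1}Y_t)$. We have $Y_{t+1}\leqslant Y_t+(G_{t+1}+1)^{2/3}$ and $F_{t-1}Y_t=F_t(A+Y_t)$. Therefore
$$m_t\geqslant(A-\gamma)\,\mathbb EF_t+m_{t+1}.$$
Summing gives $2\gamma\lambda\leqslant m_1\leqslant\gamma$, so $\lambda\leqslant1/2$. ∎

Let $\tau=n^{-1/10}$ and $T(x)=\{y:W(x,y)\geqslant\tau\}$. Call a variable $x$ of $\Phi_2$ *regular* if

- the 2-clauses inside $T(x)$ form a tree;
- $\sum_{y\in T(x)}W(x,y)\leqslant\tau^{-1/2}$, and hence $|T(x)|\leqslant n^{3/20}$;
- both literals on $x$ have finite height.

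**Lemma 5.3.** A given variable is irregular with probability $O(n^{-1/20})$.

*Proof.* In $\mathcal T$ the root is regular with probability at least $1-3\tau^{1/2}$, by lemma 5.2 and Markov's inequality. We can determine $T(x)$ by growing it from $x$. For each clause at an accepted variable, inspect the variables in the out-sets of its two literals. This determines its weight, and hence whether its other end is accepted.

Under lemma 5.1(a), each accepted variable costs $\log^{O(1)}n$ inspections. If the root of $\mathcal T$ is regular and the coupling of lemma 5.1(b) succeeds, the procedure therefore ends within $n^{1/5}$ inspections. It then verifies all three conditions in $\Phi_2$. ∎

### 5.3. Vectors for the 2-clauses

Assume that the bounds of lemma 5.1(a) hold. For a literal $l$ on a regular variable, put
$$\Theta(h)=4A^2\sum_{t=1}^ht^{-4/3},\qquad\theta_l=\Theta(h(\neg l))-\Theta(h(l)),\qquad P_l=\frac1{1+e^{-\theta_l}}.$$
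Then $P_l+P_{\neg l}=1$. The series converges, so $P_l\geqslant\delta_0$ for an *absolute* constant $\delta_0>0$. We shall take
$$u_l=P_lv_T+\sqrt{P_lP_{\neg l}}\;w_l, \tag{9}$$
where $w_l=-w_{\neg l}$ is a unit vector orthogonal to $v_T$. For a clause $\mathbf C=a\vee b$, condition (1) then reads
$$\langle w_a,w_b\rangle=-\rho_{\mathbf C},\qquad\text{where }\rho_{\mathbf C}=e^{-(\theta_a+\theta_b)/2}. \tag{10}$$

Suppose that $\mathbf C$ joins regular variables $x$ and $x'$ and has weight $\omega$. Put
$$d=A^2\bigl((h(a)+1)^{-4/3}+(h(b)+1)^{-4/3}\bigr).$$
The two arcs of $\mathbf C$ give $h(\neg a)\geqslant h(b)+1$ and $h(\neg b)\geqslant h(a)+1$. Hence $\theta_a+\theta_b\geqslant4d$. Also $|\ln f(h)|\leqslant A(h+1)^{-2/3}$, so $(\ln\omega)^2\leqslant2d$. Consequently
$$\rho_{\mathbf C}\leqslant e^{-2d},\qquad\frac{2\omega}{1+\omega^2}=\frac1{\cosh\ln\omega}\geqslant e^{-d}. \tag{11}$$

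For regular $x$, define a vector $\phi_x$ indexed by the regular variables $y$. Set $\phi_x(y)=W(x,y)$ if $y\in T(x)$, and $\phi_x(y)=0$ otherwise. Note that $\|\phi_x\|\geqslant1$. We compare $\phi_x$ and $\phi_{x'}$ coordinate by coordinate.

- If both are nonzero at $y$, then $\mathbf C$ is an edge of the tree $T(y)$. Their ratio is thus $\omega$ or $1/\omega$.
- If only one is nonzero at $y$, it is less than $\tau/\omega\leqslant(A+1)^2\tau$. By regularity, the squares of all such coordinates sum to $O(\tau^{1/2})$.

It follows that
$$r_{\mathbf C}:=\frac{\langle\phi_x,\phi_{x'}\rangle}{\|\phi_x\|\|\phi_{x'}\|}\geqslant\frac{2\langle\phi_x,\phi_{x'}\rangle}{\|\phi_x\|^2+\|\phi_{x'}\|^2}\geqslant\frac{2\omega}{1+\omega^2}\bigl(1-O(\tau^{1/2})\bigr).$$
Finite heights are at most $\log^4n$, so $d\geqslant\log^{-6}n$ for large $n$. By (11), $r_{\mathbf C}\geqslant\rho_{\mathbf C}$. Put $\kappa_{\mathbf C}=\rho_{\mathbf C}/r_{\mathbf C}\in[0,1]$. For clauses with an irregular variable, put $\kappa_{\mathbf C}=0$.

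For each regular $y$, choose unit vectors $z^y_l=-z^y_{\neg l}$ for the literals on $T(y)$, such that $\langle z^y_a,z^y_b\rangle=-\kappa_{\mathbf C}$ for every clause $\mathbf C=a\vee b$ of that tree. This can be done one leaf at a time, with a new dimension for each leaf. For different $y$ use mutually orthogonal spaces, all orthogonal to $v_T$. For a literal $l$ on a regular variable $x$, set
$$w_l=\frac1{\|\phi_x\|}\sum_y\phi_x(y)z_l^y.$$
These are unit vectors, and $\langle w_a,w_b\rangle=-\kappa_{\mathbf C}r_{\mathbf C}=-\rho_{\mathbf C}$. Thus (10) holds for every 2-clause on regular variables.

### 5.4. Distributions for the $k$-clauses

Call two regular variables *close* if their vectors $\phi$ have a common nonzero coordinate. A variable is close to at most $n^{3/10}$ others. For literals on regular variables that are not close, (9) gives $\langle u_l,u_{l'}\rangle=P_lP_{l'}$.

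Fix a satisfying assignment $x^*$ of $\Phi_2$, depending only on $\Phi_2$. Call a variable *bad* if it is irregular, or belongs to a close pair inside some $k$-clause. For each bad variable, take the literal $l$ that is true under $x^*$ and *freeze* all variables of $\mathrm{Out}(l)$. Literals on frozen variables get the vectors $v_T$ or $0$, according to $x^*$. The other literals keep the vectors (9).

A 2-clause with a frozen variable has a frozen true literal, so (1) now holds for all 2-clauses. Condition (1) also provides the distribution for a clause $a\vee b$. Its three satisfying assignments get probabilities $\|u_{\neg a}\|^2$, $\|u_{\neg b}\|^2$ and $\|v_T-u_{\neg a}-u_{\neg b}\|^2$.

Whp each $k$-clause has at most 25 frozen variables. We count them by their cause.

1. By lemma 5.3, the irregular variables whp freeze at most $n^{1-1/22}$ variables. This set is independent of the $k$-clauses. The expected number of $k$-clauses with 23 variables in it is $O(n^{-1/22})$.
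2. Whp at most $n^{1/3}$ of the $k$-clauses contain a close pair. Condition on all $k$-clauses but one, and suppose that they obey this bound. The remaining clause contains two variables frozen on their account with probability at most $n^{-4/3+o(1)}$. So whp this happens to no clause.
3. A given clause contains two close pairs with probability $O(n^{-7/5})$. The same bound holds for containing a close pair and a third variable frozen by that pair. So whp each clause freezes at most two of its own variables.

Let $r=\lceil1/\delta_0\rceil+1$ and $k\geqslant r+25$. Each $k$-clause then has at least $r$ unfrozen literals, and no two of its unfrozen variables are close. It suffices to make these literals pairwise independent, with marginals $P_l$, so that at least one is always true.

Choose $r$ of them and put $q=1/(r-1)\leqslant\delta_0$. With probability $q^2$ make all $r$ true. Otherwise make exactly one of them true, chosen uniformly. Each is true with probability $q^2+(1-q^2)/r=q$, and each pair with probability $q^2$. Let the other unfrozen literals be false. Finally, take the disjunction of each unfrozen literal with an independent coin that raises its marginal to $P_l$. Pairwise independence is preserved and the clause stays satisfied. This completes the construction.

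**Theorem 5.4.** There is an absolute constant $k_0$ such that, for all $k\geqslant k_0$, $c<1$ and $\Delta>0$, the canonical relaxation of $\Phi(n,c,k,\Delta)$ is whp feasible. In particular, so is its gap relaxation.

For $c>1$ both relaxations are whp infeasible, since the gap relaxation is exact for 2-SAT [11]. For $k\geqslant k_0$ their threshold is therefore exactly $c=1$.

## 6. Feasibility in the Lasserre hierarchy

We now show that, for the Lasserre hierarchy, the useful range of $c$ must shrink as $k$ grows. The idea is to describe many solutions of $\Phi_2$ by auxiliary bits, and to enforce the long clauses by linear equations in these bits.

### 6.1. A parametrization of 2-SAT solutions

Fix an integer $D$. Call a literal $l$ *large* if $|\mathrm{Out}(l)|>D$, and *small* otherwise. A 2-clause is *busy* if one of its arcs lies inside the out-set of a large literal. Let $B(x)$ be the component of $x$ in the graph of busy clauses.

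**Lemma 6.1.** For $D=D(c)$ large enough, the root $x$ of $\mathcal T$ has $\mathbb E|B(x)|<\infty$.

*Proof.* Consider a path from the root with run lengths $t_1,\dots,t_r$. For each path variable $v$, let $Y_v$ count the variables reachable from $v$, off the path, in at most two runs. We include $v$ itself. The $Y_v$ are independent, and by (8) they have a common finite mean $\bar Y$.

In $\mathcal T$, an out-set spans a subtree in which every path turns at most once. If it contains a clause of run $i$, it meets our path only in runs $i-1$, $i$ and $i+1$. So run $i$ can be busy only if the sum of the $Y_v$ over these three runs exceeds $D$. By Markov's inequality this has probability at most $4t_{i-1}t_it_{i+1}\bar Y/D$.

These events are independent for $i=2,6,10,\dots$. The expected number of busy paths with $r$ runs is therefore at most
$$2\Bigl(\sum_{t\geqslant1}tc^t\Bigr)^r(4\bar Y/D)^{\lfloor r/4\rfloor}.$$
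For large $D$ this is summable in $r$. ∎

Call a variable $x$ of $\Phi_2$, and its two literals, *free* if neither literal implies the other and the busy clauses of $B(x)$ form a tree on at most $n^{1/10}$ variables. Whether a clause is busy can be decided with $\log^{O(1)}n$ inspections, since $l\Rightarrow\neg a$ is equivalent to $\neg l\in\mathrm{Out}(a)$. As in lemma 5.3, a variable is free with probability $1-O(n^{-1/10})$. As in section 5.4, whp each $k$-clause has at most 22 variables that are not free.

On each tree component $B$, fix an assignment that makes exactly one literal of every busy clause true. Call the value of a literal its *colour*. Colours are preserved along the arcs of busy clauses. Say that $l$ and $l'$ *conflict* if $l\Rightarrow\neg l'$. This relation is symmetric.

Introduce a bit $\beta_B$ for each component and a bit $\beta_l$ for each literal. A free literal $l$ is *selected* if the following conditions hold.

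- The bit of its component equals its colour.
- If $l$ is small, then $\beta_l=1$, and $\beta_{l'}=0$ for every $l'$ in conflict with $l$.
- Some further bits, private to $l$, are zero. We add enough of them that exactly $D+2$ bits are prescribed in all.

Selected literals never conflict. Indeed, if one of two conflicting literals is large, they lie in the same component and have opposite colours. If both are small, the second condition excludes selecting both.

The union of the out-sets of the selected literals thus contains no complementary pair. Make its literals true, and give all other variables their values under $x^*$. Every setting of the bits now gives a solution of $\Phi_2$. By lemma 5.1(a), each variable depends on only $\log^{O(1)}n$ bits.

### 6.2. Linear equations for the $k$-clauses

Let $q=2^{D+2}$ and $k\geqslant q+23$. For a free literal $l$, subtract from its $D+2$ bits their prescribed values. Regard the result as an element $\psi_l$ of $\mathbb F_q$, so that $l$ is selected exactly when $\psi_l=0$.

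For each $k$-clause, require the elements $\psi_l$ of its first $q+1$ free literals to form a word of the code
$$\bigl\{\bigl((s+tz)_{z\in\mathbb F_q},\,t\bigr):s,t\in\mathbb F_q\bigr\}.$$
Every codeword has a zero coordinate, so this requirement implies the clause. It is a system of linear equations over $\mathbb F_2$, given by the parity checks of the code. Any two coordinates of a uniform codeword are independent and uniform. Hence each nonzero check involves at least three literals.

Two free variables *interact* if their literals use a common bit. Each interacts with at most $n^{1/9}$ variables, itself included. Put $s_0=n^{1/40}$. Whp, in every set of $s\leqslant s_0$ long clauses, at most $5s/2$ of the $ks$ variable occurrences interact with another occurrence. Otherwise the interactions among the occurrences contain a forest with $\lceil5s/4\rceil$ edges. The probability of this is at most
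$$\sum_{1\leqslant s\leqslant s_0}(\Delta n)^s\bigl(2k^2s^2n^{-8/9}\bigr)^{5s/4}=o(1).$$
A sum of nonzero checks from exactly $s\leqslant s_0$ different clauses therefore contains at least $3s-5s/2=s/2$ bits.

Consider a derivation of $0=1$ by repeatedly adding two equations. For each line, count the clauses that contribute a nonzero check. This count is at most one initially, is subadditive, and must exceed $s_0$ at the end. Some line has a count in $(s_0/2,s_0]$, and so contains more than $s_0/4$ bits.

We now use the following result of Grigoriev and Schoenebeck [15,21]. If $0=1$ has no such derivation with at most $w$ bits in each line, then level $\lfloor w/4\rfloor$ of the Lasserre hierarchy for the equations is feasible. Take $w=\lfloor s_0/4\rfloor$, and compose the resulting functional with the substitution of section 6.1. Degrees grow by a factor $\log^{O(1)}n$, and squares remain squares.

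The violation indicator of a 2-clause becomes zero. That of a $k$-clause becomes a function $g$ that vanishes whenever the equations of the clause hold. Thus $g=g\,(1-\prod_i(1-g_i))$, where the $g_i$ are the violation indicators of these boundedly many equations. The functional therefore vanishes on the required multiples of $g$. With $k_1(c)=q+23$ we obtain the following.

**Theorem 6.2.** For every $c<1$ there is $k_1(c)$ such that, for all $k\geqslant k_1(c)$ and $\Delta>0$, level $\lfloor n^{1/50}\rfloor$ of the Lasserre hierarchy for $\Phi(n,c,k,\Delta)$ is whp feasible.

## 7. Conclusions and future research

For every fixed clause length, a satisfiable set of random 2-clauses close enough to its threshold makes linearly many long clauses refutable in polynomial time. For large $k$ the canonical relaxation misses this effect entirely. The missing information lies in long chains of implications, and adding their resolvents lets even the gap relaxation succeed below the 2-SAT threshold. De Klerk and van Maaren [10] suggested strengthening the gap relaxation by cutting planes for individual clauses. For long clauses, theorems 4.4 and 5.4 show that resolvents move the threshold while such cuts cannot.

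Two quantitative questions remain. First, our constant $k_0$ is very large, and we do not prove that the closure changes the threshold for $k=3$. Second, we do not know the true width of the range of $c$ in which linearly many $k$-clauses can be refuted efficiently. Theorem 4.3 shows that it is at least $k^{-O(\log k)}$. Theorem 6.2 shows that the corresponding width for the Lasserre hierarchy tends to zero.

## References

[1] D. Achlioptas, P. Beame and M. Molloy, A sharp threshold in proof complexity yields lower bounds for satisfiability search, Journal of Computer and System Sciences 68 (2004) 238–268.

[2] D. Achlioptas, L.M. Kirousis, E. Kranakis and D. Krizanc, Rigorous results for random $(2+p)$-SAT, Theoretical Computer Science 265 (2001) 109–129.

[3] S.R. Allen, R. O'Donnell and D. Witmer, How to refute a random CSP, in: *Proc. 56th FOCS* (2015).

[4] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM Journal on Computing 35 (2006) 787–803.

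[5] K.B. Athreya and P.E. Ney, *Branching Processes* (Springer, Berlin, 1972).

[6] B. Barak, G. Kindler and D. Steurer, On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction, in: *Proc. 4th ITCS* (2013).

[7] S.O. Chan, T. d'Orsi and J. Xu, Strongly refuting random CSP without literals, arXiv:2604.27336 (2026).

[8] V. Chvátal and B. Reed, Mick gets some (the odds are on his side), in: *Proc. 33rd FOCS* (1992).

[9] E. Csóka, B. Gerencsér, V. Harangi and B. Virág, Invariant Gaussian processes and independent sets on regular graphs of large girth, Random Structures and Algorithms 47 (2015) 284–303.

[10] E. de Klerk and H. van Maaren, On semidefinite programming relaxations of $(2+p)$-SAT, Annals of Mathematics and Artificial Intelligence 37 (2003) 285–305.

[11] E. de Klerk, H. van Maaren and J.P. Warners, Relaxations of the satisfiability problem using semidefinite programming, Journal of Automated Reasoning 24 (2000) 37–65.

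[12] Y. Deshpande, A. Montanari, R. O'Donnell, T. Schramm and S. Sen, The threshold for SDP-refutation of random regular NAE-3SAT, in: *Proc. 30th SODA* (2019).

[13] U. Feige, Relations between average case complexity and approximation complexity, in: *Proc. 34th STOC* (2002).

[14] A. Goerdt, A threshold for unsatisfiability, Journal of Computer and System Sciences 53 (1996) 469–486.

[15] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoretical Computer Science 259 (2001) 613–622.

[16] O. Guédon and R. Vershynin, Community detection in sparse networks via Grothendieck's inequality, Probability Theory and Related Fields 165 (2016) 1025–1049.

[17] E. Halperin and U. Zwick, Approximation algorithms for MAX 4-SAT and rounding procedures for semidefinite programs, Journal of Algorithms 40 (2001) 184–211.

[18] H. Karloff and U. Zwick, A 7/8-approximation algorithm for MAX 3SAT?, in: *Proc. 38th FOCS* (1997).

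[19] P.K. Kothari, R. Mori, R. O'Donnell and D. Witmer, Sum of squares lower bounds for refuting any CSP, in: *Proc. 49th STOC* (2017).

[20] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in: *Proc. 40th STOC* (2008).

[21] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, in: *Proc. 49th FOCS* (2008).

[22] M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, in: *Proc. 41st STOC* (2009).
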